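\documentclass{amsart}

\usepackage{bbm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\ind[1]{\mathbbm{1}_{\{#1\}}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}

\title[Explicit tail bounds in an urn and ball model]{A short proof of explicit tail bounds for sampling in an urn and ball model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An urn holds a random number $v$ of balls of some color, and each of them is sampled with probability $p$. Fricker, Guillemin and Robert gave explicit bounds on the ratio $\P(\tilde v\geq j)/\P(v\geq j/p)$, where $\tilde v$ counts the sampled balls. We prove their theorem, with the same constants, by an induction in which one sampled ball is removed at each step. No concentration inequality is quoted, and the only analytic estimate used is $1-u\leq e^{-u}$. The argument also covers non-integer values of $j/p$, and it yields the equivalence of the two tails for Pareto distributions and for Weibull distributions with exponent less than $1/2$.
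\end{abstract}

\keywords{Bernoulli sampling, size biasing, Pareto distribution, Weibull distribution.}

\maketitle

\section{Introduction}

Consider an urn filled with colored balls, from which a sample is taken by keeping each ball with probability $p$, independently of the others. A color carried by $v$ balls in the urn appears $\tilde v$ times in the sample, and one wishes to recover the distribution of $v$ from that of $\tilde v$. In Internet measurement, the balls are packets and the colors are flows.

The natural estimate of $v$ is $\tilde v/p$. For sufficiently heavy tails it is asymptotically correct, in the sense that
\[
\frac{\P(\tilde v\geq j)}{\P(v\geq j/p)}
\]
tends to $1$ as $j\to\infty$. Results of this kind are due to Asmussen, Kl\"uppelberg and Sigman~\cite{AKS}, Foss and Korshunov~\cite{FK} and Jelenkovi\'c, Mom\v{c}ilovi\'c and Zwart~\cite{JMZ}; see also Robert and Segers~\cite{RS}. The main theorem of Fricker, Guillemin and Robert~\cite[Theorem~3]{FGR} bounds this ratio explicitly, for each fixed $j$ and any distribution of $v$.

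The proof in~\cite{FGR}, the only one we know of, quotes two large deviation inequalities. One is Chernoff's bound for the lower tail of a binomial variable. The other, taken from Siegel, bounds the upper tail with an exponent that is a rational function of the deviation, and this function must then be studied as the number of balls varies. One could instead start from the Chernoff--Hoeffding theorem~\cite{Hoeffding}. A complete proof along that route first establishes a bound in terms of relative entropy, and then compares the entropy with a quadratic function; see Janson~\cite{Janson} and Mulzer~\cite{Mulzer}.

We replace all of this by one induction. Its step is the inequality
\[
j\,\P(S_n\geq j)\leq np\,\P(S_{n-1}\geq j-1),
\]
where $S_n$ is the number of balls sampled among $n$. This inequality is not new. It is the binomial form of the size bias recursion of Arratia and Baxendale~\cite[Lemma~2.1]{AB}, and its iterates are the factorial moment bounds of Schmidt, Siegel and Srinivasan~\cite{SSS} and of Linial and Luria~\cite{LL}. Our observation is that each step lowers the gap $j-np$ by exactly $1-p$, so that a suitable quadratic exponent passes through the induction and gives the constants of~\cite{FGR} directly. There is no generating function, no parameter to optimize, and no entropy or product to estimate. The final splitting according to the size of $v$ is standard and is the one used in~\cite{FGR}.

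Section~\ref{notation} fixes the notation and carries out the induction. The theorem is proved in Section~\ref{main}. The rest of Section~\ref{comparison}, on which the proof does not depend, discusses rounding and the asymptotic consequences. Section~\ref{conclusion} contains some closing comments.

\section{Notation and basic results}\label{notation}

\subsection{Definitions and assumptions}

Throughout, $0<p<1$ and $q=1-p$. The variables $B_1,B_2,\ldots$ are independent and Bernoulli with mean $p$, and $S_n=B_1+\cdots+B_n$, with $S_0=0$. The variable $v$ takes its values in $\N=\{0,1,\ldots\}$ and is independent of $(B_\ell)$. The number of sampled balls is $\tilde v=S_v$. As in~\cite{FGR}, this is called the \emph{probabilistic model}.

\subsection{Removing one sampled ball}

\begin{lemma}\label{lem}
Let $n\geq0$ and $j\geq1$ be integers, and set $\Delta=j-np$. Then
\begin{align}
\P(S_n\geq j)&\leq\exp\left(-\frac{\Delta(\Delta+q)}{2jq}\right) &&\text{if }\Delta\geq0,\label{up}\\
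\P(S_n\leq j)&\leq\exp\left(-\frac{\Delta^2}{2np}\right) &&\text{if }\Delta\leq0.\label{down}
\end{align}
\end{lemma}

\begin{proof}
We prove~\eqref{up} by induction on $n$, the case $n=0$ being trivial. For $n\geq 1$, by symmetry among the balls,
\[
j\,\P(S_n\geq j)\leq\E\left(S_n\ind{S_n\geq j}\right)=n\,\P(B_n=1,\,S_n\geq j)=np\,\P(S_{n-1}\geq j-1).
\]
Since $np/j=1-\Delta/j\leq e^{-\Delta/j}$, we get
\[
\P(S_n\geq j)\leq e^{-\Delta/j}\,\P(S_{n-1}\geq j-1).
\]
If $\Delta\leq q$, the factor $e^{-\Delta/j}$ alone gives~\eqref{up}. Otherwise the pair $(n-1,j-1)$ has gap $\Delta-q>0$, and in particular $j-1\geq1$. The induction hypothesis, weakened by writing $j$ for $j-1$ in the denominator, gives
\[
\P(S_n\geq j)\leq\exp\left(-\frac{\Delta}{j}-\frac{(\Delta-q)\Delta}{2jq}\right)=\exp\left(-\frac{\Delta(\Delta+q)}{2jq}\right).
\]

For~\eqref{down}, apply~\eqref{up} to the number $n-S_n$ of balls that are not sampled, at level $n-j\geq1$. This exchanges $p$ and $q$, the gap becomes $-\Delta$, and the denominator becomes $2(n-j)p\leq2np$.
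\end{proof}

\section{Comparison of the sampled and original distributions}\label{comparison}

\subsection{Explicit bounds}\label{main}

\begin{theorem}\label{thm}
Let $\alpha\in(1/2,1)$, let $j\geq1$ be an integer, set $x=j/p$ and assume that $\P(v\geq x)>0$. With $r=x^\alpha$, we have
\[
\frac{\P(\tilde v\geq j)}{\P(v\geq x)}=A(j)+B(j),
\]
where
\begin{equation}\label{A}
\left(1-\exp\left(-\frac{p\,x^{2\alpha-1}}{2(1+x^{\alpha-1})}\right)\right)\frac{\P(v\geq x+x^\alpha)}{\P(v\geq x)}
\leq A(j)\leq\frac{\P(v\geq x-r)}{\P(v\geq x)}
\end{equation}
and
\begin{equation}\label{B}
0\leq B(j)\leq\exp\left(-\frac{p\,x^{2\alpha-1}}{2q}\right)\frac{\P(v\geq j)}{\P(v\geq x)}.
\end{equation}
The same holds with $r=\lfloor x^\alpha\rfloor$ if $x$ is an integer or if $p\leq1/4$.
\end{theorem}

Theorem~3 of~\cite{FGR}, where $j/p$ is treated as an integer, is the case $r=\lfloor x^\alpha\rfloor$. Its lower bound has $\P(v\geq x+\lfloor x^\alpha\rfloor+1)$ in place of $\P(v\geq x+x^\alpha)$, and so follows from~\eqref{A}.

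\begin{proof}
Let $f(n)=\P(S_n\geq j)$, so that $\P(\tilde v\geq j)=\E(f(v))$, and define
\[
A(j)=\frac{\E\left(f(v)\ind{v\geq x-r}\right)}{\P(v\geq x)},\qquad
B(j)=\frac{\E\left(f(v)\ind{v<x-r}\right)}{\P(v\geq x)}.
\]
The gap in Lemma~\ref{lem} is $\Delta=p(x-n)$.

For $n\geq x+x^\alpha$, Inequality~\eqref{down} gives
\[
1-f(n)\leq\exp\left(-\frac p2\,(n-x)\left(1-\frac xn\right)\right)
\leq\exp\left(-\frac p2\,x^\alpha\,\frac{x^{\alpha-1}}{1+x^{\alpha-1}}\right).
\]
Together with $0\leq f\leq1$, this proves~\eqref{A}.

For $n<x-r$, we have $\Delta\geq px^\alpha$, hence
\begin{equation}\label{gap}
\Delta(\Delta+q)\geq p^2x^{2\alpha},
\end{equation}
and Inequality~\eqref{up} gives $f(n)\leq\exp(-p\,x^{2\alpha-1}/(2q))$. Together with $f(n)=0$ for $n<j$, this proves~\eqref{B}.

With $r=\lfloor x^\alpha\rfloor$, only~\eqref{gap} has to be checked again. If $x$ is an integer, then $n<x-r$ implies $\Delta\geq p(r+1)\geq px^\alpha$. If $p\leq1/4$, then $\Delta\geq pr$, $q\geq3p$ and $r\geq1$, so that $\Delta(\Delta+q)\geq p^2r(r+3)\geq p^2(r+1)^2\geq p^2x^{2\alpha}$.
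\end{proof}

\subsection{The effect of rounding}

The integrality of $j/p$ is implicit in~\cite{FGR}, where $j/p\pm(\lfloor(j/p)^\alpha\rfloor+1)$ serves as an upper limit of summation. It holds for every $j$ when $1/p$ is an integer. Theorem~\ref{thm} shows that it can be dropped for all $p\leq1/4$, and thus throughout the regime $p\ll1$ of that paper.

For large $p$, some condition is needed in order to take $r=\lfloor x^\alpha\rfloor$. Let $p=13/20$, $j=2$ and $\alpha=3/5$, and let $\P(v=2)=0.99$ and $\P(v=4)=0.01$. Then $x=40/13$ satisfies $x^3<32$, so that $\lfloor x^\alpha\rfloor=1$. The upper bounds in~\eqref{A} and~\eqref{B} with $r=1$ would give
\[
\P(\tilde v\geq2)\leq\P(v\geq27/13)+e^{-13/14}<0.41,
\]
whereas $\P(\tilde v\geq2)\geq p^2=0.4225$. The choice $r=x^\alpha$ is valid in all cases.

\subsection{Asymptotic results for Pareto and Weibull distributions}

Lemma~\ref{lem} also gives the equivalence of the tails, and does so at the same time for the \emph{uniform model} of~\cite{FGR}. In that model there are $K$ colors, whose sizes $v_1,\ldots,v_K$ are independent copies of $v$ with sum $V$, and $\lfloor pV\rfloor$ balls are drawn uniformly with replacement. Let $W_j^+$ count the colors drawn at least $j$ times. The hypothesis below is known as square root insensitivity, and its role in such results goes back to~\cite{FK,JMZ}.

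\begin{corollary}\label{cor}
Suppose that $G(s)=\P(\sqrt v\geq s)$ is positive for all $s\in\R$ and that $G(s-1)/G(s)\to1$ as $s\to\infty$. Then
\[
\lim_{j\to\infty}\frac{\P(\tilde v\geq j)}{\P(v\geq j/p)}=1
\quad\text{and}\quad
\lim_{j\to\infty}\lim_{K\to\infty}\frac{\E(W_j^+)}{K\,\P(v\geq j/p)}=1.
\]
This applies when $\P(v\geq y)=L(y)y^{-a}$ with $a>0$, and when $\P(v\geq y)=L(y)e^{-\delta y^\beta}$ with $\delta>0$ and $0<\beta<1/2$, where $L$ is slowly varying.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem}, a binomial variable $S$ with mean $\mu$ satisfies
\[
\left|\P(S\geq j)-\ind{\mu\geq j}\right|\leq\exp\left(-\frac{(\mu-j)^2}{2\max(\mu,j)}\right)\leq e^{-(\sqrt\mu-\sqrt j)^2/2}.
\]
Passing to the limit, so does a Poisson variable with mean $\mu$.

In the uniform model, given the sizes, the number of draws of color $1$ is binomial with parameters $\lfloor pV\rfloor$ and $v_1/V$. As $K\to\infty$, we have $V\to\infty$ almost surely, and this law converges to the Poisson law with mean $pv_1$. By symmetry among the colors and bounded convergence, $\E(W_j^+)/K$ tends to $\P(N\geq j)$, where $N$ is Poisson with mean $pv$ given $v$. In the probabilistic model, take $N=\tilde v$.

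In both cases, with $s=\sqrt{j/p}$, conditioning on $v$ gives
\[
\left|\frac{\P(N\geq j)}{G(s)}-1\right|\leq\frac{\E\left(e^{-p(\sqrt v-s)^2/2}\right)}{G(s)}
\leq\sum_{i\geq0}e^{-pi^2/2}\,\frac{G(s-i-1)-G(s+i+1)}{G(s)},
\]
the $i$th term accounting for the event $i\leq|\sqrt v-s|<i+1$. This term tends to $0$ as $s\to\infty$. It is at most $C^{i+1}e^{-pi^2/2}$, where $C=\sup_{t\in\R}G(t-1)/G(t)<\infty$, so the sum tends to $0$ by dominated convergence.

For the two examples, recall that a positive measurable slowly varying function satisfies $L(ty)/L(y)\to1$ as $y\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$ \cite[Theorem~1.2.1]{BGT}. Hence $L((s-1)^2)/L(s^2)\to1$. Moreover $(1-1/s)^{-2a}\to1$, and $s^{2\beta}-(s-1)^{2\beta}\to0$ when $\beta<1/2$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

The factor $1-p$ in~\eqref{B} comes from lowering $n$ together with $j$ in the induction. If $S_{n-1}$ is bounded by $S_n$, as in the general recursion of~\cite{AB}, the gap falls by $1$ at each step and this factor is lost. The term $q$ in $\Delta(\Delta+q)$ makes the exponents add up exactly, and it is also what absorbs the rounding when $p\leq1/4$.

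Corollary~\ref{cor} contains Corollary~2 of~\cite{FGR}. We derived it from Lemma~\ref{lem} rather than from Theorem~\ref{thm} because, for a Weibull tail, the ratio $\P(v\geq j)/\P(v\geq x)$ in~\eqref{B} grows exponentially in $x^\beta$. The bounds of the theorem then give the limit only if $2\alpha-1\geq\beta$ and $\alpha+\beta<1$, which forces $\beta<1/3$. A similar obstruction is described in~\cite[Section~5]{RS}. Finally, the limit for the uniform model is stated in~\cite[Proposition~6]{FGR} without the restriction $\beta<1/2$. We do not claim it beyond that range, the exponent $1/2$ being known to be critical for such equivalences~\cite{AKS,FK}.

\end{document}
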